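# Tight Bounds for Randomized Online Packing LPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the online packing problem of Ochel, Radke, and Vöcking, an algorithm increases the variables of a packing LP while it knows the remaining slack of each constraint only up to a factor $\alpha$. Their work and that of Englert, Matsakis, and Mucha place the best competitive ratio between $\Omega(\ln\alpha/\alpha)$ and $O(\ln^2\alpha/\alpha)$. Englert et al. asked how much randomization helps for a moderate number of variables, and whether their hardness result arises in a natural problem.

We show that the optimal randomized ratio against an oblivious adversary is $\Theta(1/d+\ln\alpha/\alpha)$ for LPs with $d$ variables, for all $d\ge1$ and $\alpha\ge2$. If the size of the LP is unrestricted, the optimal ratio is exactly $\ln\alpha/(\alpha-1)$ for every $\alpha>1$, with or without randomization. This already holds for broadcast lifetime in wireless networks with arbitrary power thresholds.

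We also give tight bounds for packing spanning trees in graphs with at most $n$ vertices, where $\alpha\ge2$ and $n\ge\alpha^{12}$. The deterministic ratio is $\Theta(\ln\alpha/\alpha)$, whereas the randomized ratio is $\Theta(1/\sqrt{\alpha\ln n}+\ln\alpha/\alpha)$. The new algorithm behind this separation works for every matroid.

## 1 Introduction

Much of the work on online packing, such as the primal-dual framework of Buchbinder and Naor [2], assumes that capacities are known and variables arrive over time. Ochel, Radke, and Vöcking [8] consider the opposite situation. Their LP is

$$\max\ b^Tx\qquad\text{subject to}\qquad Ax\le c,\quad x\ge0,$$

where $A$ is non-negative and has no zero column, and $b$ and $c$ are positive. The online algorithm knows $A$, $b$, and a parameter $\alpha>1$, but not $c$. It starts at $x=0$ and may only increase variables. We call $\lambda=Ax$ the vector of *loads*. The algorithm sees a non-decreasing vector $\ell$ of *estimates* and has to maintain $\lambda\le\ell$. The adversary has to ensure that at all times

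1. $\ell\le c$, and
2. $c-\lambda\le\alpha(\ell-\lambda)$.

An algorithm is $\rho$-competitive if its expected profit ALG is always at least $\rho$ times the optimum OPT. Upper bounds on $\rho$ are therefore impossibility results, and the *optimal ratio* is the supremum of the achievable values. Randomized algorithms face the oblivious adversary of [5], which fixes $c$ in advance and specifies each $\ell_i$ as a function of $\lambda_i$.

The model comes from lifetime maximization in sensor networks [4]. Constraints are batteries, variables are ways of performing a broadcast, and the charge left in a battery can only be estimated.

Ochel et al. give an $\Omega(\ln\alpha/\alpha)$-competitive algorithm and an upper bound of $O(1/\sqrt\alpha)$. Englert, Matsakis, and Mucha [5] improve the upper bound to $O(\ln^2\alpha/\alpha)$. Against deterministic algorithms they need only $O(\ln\alpha)$ variables, but against randomized algorithms the number of variables is more than exponential in $\alpha$. They also observe that increasing one random variable as far as possible is $1/d$-competitive for $d$ variables. They leave open the remaining logarithmic gap, the dependence on $d$ (in particular for randomized algorithms), and the existence of natural hard problems.

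### 1.1 Our results

We determine the randomized ratio for every number of variables. It is $\Theta(1/d+\ln\alpha/\alpha)$ for all $d\ge1$ and $\alpha\ge2$. Thus guessing one variable is optimal up to a constant factor until $d$ reaches $\alpha/\ln\alpha$, and from there on randomization gains at most a constant factor. The hard LPs have exponentially many constraints.

For LPs of unrestricted size we find the exact ratio, which is $\ln\alpha/(\alpha-1)$ for deterministic and randomized algorithms alike. The upper bound holds for the broadcast lifetime problem itself, on large networks with arbitrary (not necessarily geometric) power thresholds.

Randomization can help much more when the LP has structure. For packing bases of a matroid of rank $r$ we give a randomized algorithm with ratio $\Omega(1/(\sqrt{\alpha\ln 2r}+\ln 2r))$, although the number of variables may be exponential. For spanning trees we prove matching upper bounds. On graphs with at most $n$ vertices, where $\alpha\ge 2$ and $n\ge\alpha^{12}$, the randomized ratio is $\Theta(1/\sqrt{\alpha\ln n}+\ln\alpha/\alpha)$ and the deterministic ratio is $\Theta(\ln\alpha/\alpha)$. For $n=\alpha^{12}$ they differ by a factor of order $\sqrt\alpha/\ln^{3/2}\alpha$.

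Our upper bounds take from [5] the use of threshold functions as estimates and of geometrically decreasing coefficients. They do not use its parallel composition of adversaries, which causes the large number of variables there.

Section 2 treats LPs with $d$ variables, and Section 3 gives the exact ratio. Section 4 contains the matroid algorithm, Section 5 the upper bounds for spanning trees, and Section 6 some open problems.

## 2 Randomized upper bound for $d$ variables

**Theorem 1.** *For all $d\ge1$ and $\alpha\ge2$, the optimal ratio of randomized algorithms on LPs with $d$ variables is $\Theta(1/d+\ln\alpha/\alpha)$.*

The lower bound follows from the two known algorithms mentioned above, so our task is the upper bound. We first fix conventions that are used throughout the paper.

**Standard inputs.** Algorithms may increase variables continuously while watching the estimates. Discrete steps are a special case. We measure time by profit, so a run is a monotone continuous path $x^t$ with $b^Tx^t=t$. If an event never happens, the "first time" it happens means the end of the run. We write $x(S)=\sum_{j\in S}x_j$.

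For $z\in[1,\alpha]$ let $\theta(z)=(\alpha-z)/(\alpha-1)$. A *standard input* is given by capacities $c_i\in[1,\alpha]$. Its estimates are $\ell_i=1$ while $\lambda_i\le\theta(c_i)$, and $\ell_i=c_i$ afterwards. They are legal because

$$\lambda_i\le\theta(c_i)\iff c_i\le1+(\alpha-1)(1-\lambda_i)\iff c_i-\lambda_i\le\alpha(1-\lambda_i).\tag{1}$$

An online algorithm cannot distinguish inputs that have shown it the same estimates, which gives the following.

**Observation 1.** *Fix a deterministic algorithm and two standard inputs $c,c'$ with the same $A$ and $b$. Suppose that at time $t$ of the run on $c$, every constraint with $c_i\ne c_i'$ has $\lambda_i\le\theta(\max\{c_i,c_i'\})$. Then the two runs coincide up to time $t$, and if one ends at $t$, so does the other.*

By Yao's principle, an upper bound of $G/T$ for randomized algorithms follows from a distribution on inputs with $\mathrm{OPT}\ge T$ on which every deterministic algorithm has expected profit at most $G$.

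**The construction.** One good variable is hidden as the winner of a random knockout tournament. To learn the outcome of a round, the algorithm must use up most of the remaining slack of one constraint. Box constraints stop it from earning much by betting on a variable that survives several rounds but does not win.

Suppose for now that $d=8^h$ and $\alpha=h8^h$ for an integer $h\ge1$. For $0\le r\le h$ let

$$w_r=\frac{8^{h-r}\max\{1,h2^{-r}\}}{\alpha},\qquad\theta_r=\theta(\alpha w_r).$$

Then $w_0=1$, $w_h=1/\alpha$, $8\le w_{r-1}/w_r\le16$, and $\theta_r\ge1-w_r$.

A *chain* is a sequence $S=(S_0,\dots,S_h)$ with $S_0=\{1,\dots,d\}$, where $S_r$ is obtained by splitting $S_{r-1}$ into consecutive groups of eight and keeping one element of each group. The *depth* of $j$ in $S$ is the largest $r$ with $j\in S_r$.

The objective is $\sum_jx_j$. Every chain has a constraint, in which variables of depth $r$ have coefficient $w_r$. Every variable has a *box constraint* with left hand side $x_j/2$.

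The adversary picks a uniformly random chain $S$. Let $S_h=\{k\}$. The *agreement* of a chain $S'$ is the largest $q$ with $(S'_0,\dots,S'_q)=(S_0,\dots,S_q)$. The standard input $I$ has the following capacities.

- A chain of agreement $q$ has capacity $\alpha w_q$.
- The box constraint of $k$ has capacity $\alpha/2$, and all other box constraints have capacity 1.

In a chain of agreement $q$ the coefficient of $x_k$ is at most $w_q$. Hence setting $x_k=\alpha$ and all other variables to 0 is feasible, and $\mathrm{OPT}\ge\alpha$.

For the analysis, let $I_r$ be the standard input in which a chain of agreement $q$ has capacity $\alpha w_{\min\{q,r\}}$ and all box constraints have capacity 1. It depends only on $S_0,\dots,S_r$. The input $I_h$ differs from $I$ only in the box constraint of $k$.

Fix a deterministic algorithm and let $x^t$ be its run on $I_h$. Define

$$\Lambda_r(x)=\sum_{q<r}w_q\,x(S_q\setminus S_{q+1})+w_r\,x(S_r).$$

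This is an upper bound on the load of every chain of agreement at least $r$. We have $\Lambda_0\ge\dots\ge\Lambda_h$, and $\Lambda_h$ is the load of the constraint of $S$, whose capacity is 1.

Let $\tau_0=0$, and for $r\ge1$ let $\tau_r$ be the first time at which $\Lambda_r(x^t)\ge\theta_{r-1}$. Then $0=\tau_0=\tau_1\le\dots\le\tau_h$. *Round* $r$ is the interval $(\tau_{r-1},\tau_r]$. If it is non-empty, then $r\ge2$ and

$$\Lambda_{r-1}(x^{\tau_{r-1}})\ge\theta_{r-2}\ge1-16w_{r-1}.\tag{2}$$

Finally, let $\mu_r=x^{\tau_r}(S_r)$.

**Lemma 1.** *For $r\ge1$, the runs on $I_h$ and $I_{r-1}$ coincide up to time $\tau_r$, and $x^{\tau_r}$ is determined by $S_0,\dots,S_r$.*

*Proof.* The two inputs differ only in chains of agreement at least $r$. These have capacity at most $\alpha w_{r-1}$ in both inputs, and load at most $\Lambda_r(x^{\tau_r})\le\theta_{r-1}$. By Observation 1 the runs coincide, and $x^{\tau_r}$ can be read off from $\Lambda_r$ and the run on $I_{r-1}$. □

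**Lemma 2.** *For $\tau_{r-1}\le t\le\tau_r$ we have $t-\tau_{r-1}\le16+x^t(S_r)$.*

*Proof.* We may assume that round $r$ is non-empty. Let $a=x^{\tau_{r-1}}(S_r)$. By (2), $\Lambda_r(x^{\tau_{r-1}})\ge1-w_{r-1}(16+a)$, while $\Lambda_r(x^t)\le1$. Variables outside $S_r$ have coefficient at least $w_{r-1}$ in $\Lambda_r$, so between these two times they increase by at most $16+a$ in total. The variables in $S_r$ increase by $x^t(S_r)-a$. □

The next lemma is the main step. It shows that the algorithm never accumulates much on the surviving variables.

**Lemma 3.** *For every $r$ we have $\mathbb E[e^{\mu_r/4}]\le256$.*

*Proof.* We use induction, starting from $\mu_0=0$. Condition on $S_0,\dots,S_{r-1}$. This fixes $\mu_{r-1}$ and the run on $I_{r-1}$. For $v>0$, let $y$ be the last solution of that run with $y(S_{r-1})\le\mu_{r-1}+16+v$.

Suppose that $\mu_r\ge v$, and let $t\le\tau_r$ be the first time with $x^t(S_r)=v$. If $t\le\tau_{r-1}$, then $x^t(S_{r-1})\le\mu_{r-1}$. Otherwise Lemma 2 gives $x^t(S_{r-1})\le\mu_{r-1}+16+v$. In both cases Lemma 1 implies $x^t\le y$, and hence $y(S_r)\ge v$.

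The vector $y$ does not depend on $S_r$, and the box constraints confine its entries to $[0,2]$. On this interval $e^{z/2}\le1+z$. The groups $g$ of $S_{r-1}$ choose their survivors independently, so

$$\mathbb E[e^{y(S_r)/2}]\le\prod_g\big(1+y(g)/8\big)\le e^{y(S_{r-1})/8}.$$

Markov's inequality gives $\Pr[\mu_r\ge v]\le\exp(2+\mu_{r-1}/8-3v/8)$. Therefore, still conditionally,

$$\mathbb E[e^{\mu_r/4}]=1+\int_0^\infty\tfrac14e^{v/4}\Pr[\mu_r\ge v]\,dv\le1+2e^2e^{\mu_{r-1}/8}.$$

Removing the conditioning and using Jensen's inequality, we get $\mathbb E[e^{\mu_r/4}]\le1+15\sqrt{256}\le256$. □

**Lemma 4.** *The expected profit of the algorithm on $I$ is $O(h)$.*

*Proof.* All coefficients of the constraint of $S$ are at least $1/\alpha$. On both $I$ and $I_h$, future profit is therefore at most $\alpha$ times the current slack of this constraint. After time $\tau_h$ this bound is at most $\alpha w_{h-1}\le16$. By Lemma 2, the profit on $I_h$ is at most $16(h+1)+\sum_r\mu_r$, which has expectation $O(h)$ by Lemma 3.

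Since $\theta(\alpha/2)\ge1/2$, the runs on $I$ and $I_h$ coincide until $x_k$ reaches 1. It remains to bound the profit on $I$ after that moment. If it comes after $\tau_h$, this profit is at most 16. If it lies in round $r$, then by (2) the slack is at most

$$1-\Lambda_h(x^{\tau_{r-1}})\le w_{r-1}(16+\mu_{r-1}).$$

This case requires $x_k^{\tau_r}\ge1$. Given $S_0,\dots,S_r$, the vector $x^{\tau_r}$ is fixed and $k$ is uniform in $S_r$, so the case has probability at most $\mu_r/8^{h-r}$. The expected additional profit is thus at most

$$16+\sum_{r=1}^h\frac{\alpha w_{r-1}}{8^{h-r}}\,\mathbb E\big[(16+\mu_{r-1})\mu_r\big]=O\Big(\sum_{r=1}^h\max\{1,h2^{-r}\}\Big)=O(h).$$

Here the expectations are $O(1)$ by Lemma 3 and the Cauchy–Schwarz inequality. □

*Proof of Theorem 1.* Lemma 4 gives an upper bound of $O(h/\alpha)=O(8^{-h})$ for $d=8^h$ and $\alpha=h8^h$. It remains valid for larger $\alpha$, since the inputs stay legal, and for larger $d$, since columns can be duplicated.

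For general parameters, take the largest $h\ge1$ with $8^h\le d$ and $h8^h\le\alpha$. If there is none, then $d<8$ or $\alpha<8$ and the claim is trivial. Otherwise maximality gives $8^{-h}<8/d$ or $8^{-h}<8(h+1)/\alpha=O(\ln\alpha/\alpha)$. □

## 3 Exact bound for network lifetime

In the *broadcast lifetime problem* (see [4]) we are given an undirected graph with a root and a positive power threshold on each edge. A node with power $p_v$ can transmit along all its edges of threshold at most $p_v$. A *broadcast* is a power vector $p$ under which every node can be reached from the root, where each $p_v$ is zero or one of the thresholds at $v$. The LP has a variable $x_p$ for each broadcast, the objective $\sum_px_p$, and a battery constraint $\sum_pp_vx_p\le c_v$ for each node.

**Theorem 2.** *For every $\alpha>1$, the optimal ratio over all packing LPs is $\ln\alpha/(\alpha-1)$, both for deterministic and for randomized algorithms. The same holds for the broadcast lifetime problem.*

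A lower bound of this order is due to Ochel et al. [8]. We include a short proof because we need the constant.

**Lemma 5.** *For every integer $h\ge1$ there is a deterministic algorithm with ratio $h(1-\alpha^{-1/h})/(\alpha-1)$ on all packing LPs.*

*Proof.* Let $u=\alpha\ell-(\alpha-1)\lambda$. The second condition on the adversary says that $u\ge c$. Let $\eta=(1-\alpha^{-1/h})/(\alpha-1)$. In each of $h$ steps, the algorithm computes an optimal solution $y$ for the current right hand side $u$ and adds $\eta y$ to $x$. Each step earns at least $\eta\cdot\mathrm{OPT}$.

We show that $u\ge\alpha^{1-s/h}\ell$ after $s$ steps. Initially equality holds. With $\ell$ held fixed, a step reduces $u$ by at most $(\alpha-1)\eta u$, which leaves at least $\alpha^{-1/h}u$. Raising $\ell_i$ by $\delta$ raises $u_i$ by $\alpha\delta$ and preserves the inequality. In particular $u\ge\ell$ after each step, even before the estimates are raised, and this is equivalent to $\lambda\le\ell$. □

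This ratio tends to $\ln\alpha/(\alpha-1)$ as $h\to\infty$. We turn to the upper bound. In our network only a few relays can use low power at the same time, and the algorithm has to identify the relays that need to.

**The network.** Fix $h\ge1$ and let $K=\alpha^{1/h}$. Let $\varepsilon\le1/4$ be the reciprocal of an integer, and let $m$ be a large multiple of $\varepsilon^{-h}$. Put $n_r=2m\varepsilon^r$ for $1\le r\le h$, and $n_{h+1}=0$.

The root is joined to $m$ *relays* by edges of threshold 1. For each $r\in\{0,\dots,h\}$ and each set of $n_{r+1}+1$ relays, a *receiver* is joined to these relays by edges of threshold $K^{-r}$. A power vector is a broadcast if and only if the root has power 1 and

$$\text{for each }r\in\{0,\dots,h\},\text{ at most }n_{r+1}\text{ relays have power less than }K^{-r}.\tag{3}$$

We use a standard input. The root and the receivers have capacity $\alpha$, so the profit never exceeds $\alpha$. Each relay $i$ independently draws a level $L_i\in\{0,\dots,h\}$ with $\Pr[L_i\ge r]=\varepsilon^r$ and gets capacity $K^{h-L_i}$.

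Let $\mathcal E$ be the event that, for every $r$, between $m\varepsilon^r/2$ and $2m\varepsilon^r$ relays have level at least $r$. For large $m$ we have $\Pr[\mathcal E]\ge1/2$. On $\mathcal E$ the powers $p_i=K^{-L_i}$ satisfy (3), so $\mathrm{OPT}=\alpha$.

**Lemma 6.** *Every deterministic algorithm satisfies*

$$\mathbb E[\mathrm{ALG}\mid\mathcal E]\le\alpha\Big(\frac{h(K-1)}{\alpha-1}+8h\varepsilon\Big).$$

*Proof.* Let $\theta_r=\theta(K^{h-r})$, so that $0=\theta_0<\dots<\theta_h=1$. For $1\le r\le h$, let $Y_{i,r}$ be the total value of the broadcasts with $p_i<K^{-r}$ at the first time $\lambda_i$ reaches $\theta_r$.

Consider a relay $i$ of level $h$. Its load is at most 1, and it increases strictly with time because (3) forces $p_i\ge K^{-h}$. While the load is in $[\theta_{r-1},\theta_r]$, broadcasts with $p_i\ge K^{-r}$ earn at most $K^r(\theta_r-\theta_{r-1})=\alpha(K-1)/(\alpha-1)$. Hence

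$$\mathrm{ALG}\le\frac{\alpha h(K-1)}{\alpha-1}+\sum_{r=1}^hY_{i,r}\qquad\text{whenever }L_i=h.\tag{4}$$

Fix the levels of all relays other than $i$. By Observation 1, $Y_{i,r}$ takes the same value for all $L_i\ge r$. Moreover, (3) gives $\sum_iY_{i,r}\le n_{r+1}\alpha$ in every run. Therefore

$$\mathbb E\Big[\sum_{i:L_i=h}Y_{i,r}\Big]=\varepsilon^{h-r}\,\mathbb E\Big[\sum_{i:L_i\ge r}Y_{i,r}\Big]\le2m\varepsilon^{h+1}\alpha.$$

Conditioning on $\mathcal E$ at most doubles this bound. On $\mathcal E$ there are at least $m\varepsilon^h/2$ relays of level $h$, and averaging (4) over them proves the lemma. □

Letting first $\varepsilon\to0$ and then $h\to\infty$ gives the upper bound $\ln\alpha/(\alpha-1)$. Together with Lemma 5 this proves Theorem 2.

## 4 Randomized lower bound for matroid bases

In the *base packing problem* the LP has a variable for each base of a given matroid, and the objective is their sum. The load of an element is the total value of the bases that contain it. Packing spanning trees of a connected graph is a special case.

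**Theorem 3.** *For packing bases of a matroid of rank $r\ge1$, there is a randomized algorithm with ratio at least*

$$\frac1{4\big(1+\ln2r+2\sqrt{\alpha\ln2r}\big)}.$$

The algorithm uses the estimates to recognize elements that may be small compared with the profit so far. Among these elements it follows a random order. Let

$$\gamma=1+\sqrt{\alpha/\ln2r},\qquad\delta=\frac{\gamma-1}{\alpha+\gamma-1},\qquad u_e=\alpha\ell_e-(\alpha-1)\lambda_e.$$

An element $e$ is *suspect* from the first time $t$ with $u_e\le\gamma t$ onwards. It is *exhausted* if $\lambda_e=\ell_e$, which is equivalent to $\lambda_e=c_e$. The algorithm draws independent uniform numbers $\xi_e\in[0,1]$ once. At every time it does the following.

1. List the elements that are not exhausted, with the non-suspect ones first and each of the two groups ordered by $\xi$.
2. Select a maximal independent set greedily along this list.
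3. If this set is a base, increase its variable. Otherwise stop.

The selected set changes only when an element becomes suspect or exhausted.

The analysis compares the run with a process that does not depend on the estimates. For uniform matroids this process is greedy machine covering in random order, which is studied by Albers, Gálvez, and Janke [1]. The exponential decay of the missing rank in Lemma 8 follows the idea of the sampling arguments of Karger [7] and of Călinescu, Chekuri, and Vondrák [3].

Define

$$G=\frac{\mathrm{OPT}}{2(\gamma\ln2r+1/\delta)},\qquad B=\{e:c_e>\gamma G\}.$$

Since $u_e\ge c_e$, elements of $B$ are neither suspect nor exhausted up to time $G$. Going through the elements outside $B$ in the order of $\xi$, define recursively

$$F_p(t)=\operatorname{span}\big(B\cup\{e'\notin B:\xi_{e'}<p,\ f(e')>t\}\big),$$

$$s(e)=\inf\{t\ge0:e\notin F_{\xi_e}(t)\},\qquad f(e)=s(e)+\delta c_e.$$

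These values may be infinite. Note that $e\in F_{\xi_e}(t)$ if and only if $t<s(e)$.

**Lemma 7.** *If $F_1(G)$ has rank $r$, the algorithm earns at least $G$.*

*Proof.* While $e$ is not suspect, we have $\gamma\lambda_e\le\gamma t<u_e\le\alpha c_e-(\alpha-1)\lambda_e$, and hence $\lambda_e<(1-\delta)c_e$. Before $e$ can be exhausted, it must therefore be used as a suspect element for a total time of at least $\delta c_e$.

We claim that $e\notin B$ is not exhausted at any time $t\le G$ of the run with $t<f(e)$. We use induction in the order of $\xi$. At any time $t'\le t$ with $t'<s(e)$, the element $e$ is spanned by $B$ and earlier elements $e'$ with $f(e')>t'$. None of these is exhausted, and if $e$ is suspect they all precede it in the list. So $e$ is not selected as a suspect element at time $t'$. By time $t$ it has been used as a suspect element for at most $\max\{0,t-s(e)\}<\delta c_e$, which proves the claim.

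Up to time $G$, the elements that are not exhausted thus span $F_1(G)$, so the algorithm does not stop. □

**Lemma 8.** *With probability at least $1/2$, the set $F_1(G)$ has rank $r$.*

*Proof.* Let $\eta=1/(\delta\gamma G)$ and

$$\Phi(p)=\int_0^\infty\eta e^{-\eta t}\big(r-\operatorname{rank}F_p(t)\big)\,dt,\qquad\phi(p)=\mathbb E[\Phi(p)].$$

When $p$ passes $\xi_e$ for some $e\notin B$, the rank of $F_p(t)$ increases by one exactly for $t\in[s(e),f(e))$. Since $\eta\delta c_e\le1$, the potential drops by

$$e^{-\eta s(e)}\big(1-e^{-\eta\delta c_e}\big)\ \ge\ \frac{\eta\delta c_e}2\int_0^\infty\eta e^{-\eta t}\,\mathbf 1[e\notin F_{\xi_e}(t)]\,dt.$$

Let $F_p^{-e}(t)$ be defined by the same recursion with $e$ left out. Conditioned on $\xi_e=p$, we have $F_p(t)=F_p^{-e}(t)$, and the latter set is independent of $\xi_e$. By induction along the order, leaving out $e$ cannot increase any value $f(e')$. Hence $F_p^{-e}(t)\subseteq F_p(t)$ for every outcome, and

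$$\Pr[e\notin F_p(t)\mid\xi_e=p]\ge\Pr[e\notin F_p(t)].$$

For any set $F$, every base has at least $r-\operatorname{rank}F$ elements outside $F$. This gives $\sum_{e\notin F}c_e\ge\mathrm{OPT}\cdot(r-\operatorname{rank}F)$.

Each $\xi_e$ has density 1. So $\phi$ is absolutely continuous, and for almost all $p$ the value $-\phi'(p)$ is the sum over $e\notin B$ of the expected drop given $\xi_e=p$. As $B\subseteq F_p(t)$, we obtain

$$-\phi'(p)\ge\frac{\eta\delta}2\int_0^\infty\eta e^{-\eta t}\,\mathbb E\Big[\sum_{e\notin F_p(t)}c_e\Big]dt\ge\frac{\eta\delta\,\mathrm{OPT}}2\,\phi(p)=(\ln2r+\eta G)\,\phi(p).$$

Since $\phi(0)\le r$, it follows that $\phi(1)\le e^{-\eta G}/2$. If $F_1(G)$ has rank less than $r$, so does $F_1(t)$ for all $t\ge G$, and then $\Phi(1)\ge e^{-\eta G}$. Markov's inequality completes the proof. □

By Lemmas 7 and 8 the expected profit is at least $G/2$. Theorem 3 follows because $\gamma\ln2r+1/\delta=1+\ln2r+2\sqrt{\alpha\ln2r}$.

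## 5 Tight upper bounds for spanning trees

**Theorem 4.** *Let $\alpha\ge2$, and consider packing spanning trees in graphs with at most $n$ vertices.*

*(a) If $n\ge\alpha^2$, the optimal deterministic ratio is $\Theta(\ln\alpha/\alpha)$.*

*(b) If $n\ge\alpha^{12}$, the optimal randomized ratio is $\Theta(1/\sqrt{\alpha\ln n}+\ln\alpha/\alpha)$.*

*Both upper bounds hold for series-parallel graphs.*

Lemma 5 gives the lower bound in (a), and also in (b) when $\ln n>\alpha$. Otherwise we use the better of Lemma 5 and Theorem 3. It remains to prove the upper bounds.

**The graphs.** Fix integers $q_j,L_j\ge2$ for $1\le j\le h$. Let $H_0$ be a single edge, whose ends are its terminals. The graph $H_j$ consists of $q_j$ *strands* in parallel between two terminals, and each strand consists of $L_j$ copies of $H_{j-1}$ in series. We call the copies of $H_0,\dots,H_h$ in the construction of $H_h$ *blocks*. Let $N_j=q_1\cdots q_j$, $N_0=1$, and $T=N_h$. The graph $H_h$ has $T\prod_jL_j$ edges and at most that many vertices.

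A *marking* selects one block in every strand. The block $H_h$ counts as unmarked. The *cut* $C(H)$ of a single edge is that edge, and the cut of any other block is the union of the cuts of the marked blocks of its own strands. A copy of $H_j$ has a cut of $N_j$ edges. The *slack* of $H$ is $\sum_{e\in C(H)}(1-\lambda_e)$.

**Lemma 9.** *For every marking the following hold.*

*(i) The cuts of the unmarked blocks partition the edges. If each has total capacity at least $T$, then $\mathrm{OPT}\ge T$.*

*(ii) Every spanning tree meets $C(H_h)$. In each strand, it misses the cut of at most one block.*

*Proof.* We claim that for every block $H$, the cuts of the unmarked blocks properly inside $H$ partition the edges of $H$ outside $C(H)$. Moreover, choosing one edge from each of them gives a spanning forest of $H$ with two components, one for each terminal, and $C(H)$ is the set of edges between the components.

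This is clear for a single edge. In a strand, each unmarked block also receives an edge of its own cut, so by induction it is spanned by a tree. The strand is thus split only inside its marked block. Joining the strands in parallel proves the claim.

Adding one edge of $C(H_h)$ gives a spanning tree. If all edges are chosen with probabilities proportional to their capacities, then $T$ times the resulting distribution is a feasible packing. This proves (i).

Each cut separates the terminals within its block. Hence $C(H_h)$ disconnects the graph, and the cuts of two blocks of a strand together disconnect the part between them. This proves (ii). □

**Deterministic algorithms.** Take $h=\lfloor\log_2\alpha\rfloor$ and $q_j=L_j=2$. This is the diamond graph, known from the online Steiner tree bound of Imase and Waxman [6]. It has at most $4^h\le\alpha^2$ vertices. The following lemma implies Theorem 4(a).

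**Lemma 10.** *On this graph, every deterministic algorithm has a standard input with $\mathrm{ALG}\le2h$ and $\mathrm{OPT}\ge2^h$.*

*Proof.* The adversary starts with all capacities equal to 1 and builds the marking during the run. A strand without a mark is *open*. A block without open strands inside it is *complete*, and its cut is then defined.

To *close* a strand whose two blocks are complete, the adversary marks one block and raises each capacity in the cut of the other to $1+(\alpha-1)(1-\lambda_e)$. By (1) and Observation 1, this does not change the run so far.

As soon as a complete block $H$ of an open strand has slack exactly 1, the adversary closes all open strands inside the other block, bottom-up and with arbitrary marks. It then closes the strand by marking $H$. When the run ends, it closes all remaining strands bottom-up.

The cut of a complete block of an open strand still has unit capacities, and its slack is at least 1. Indeed, edges start with slack 1. When a larger block becomes complete, its cut contains the cut of the block just marked, which has slack at least 1. Afterwards the rule applies before the slack can fall below 1. Every raised cut therefore has total capacity at least $\alpha\ge T$, and $\mathrm{OPT}\ge T=2^h$ by Lemma 9(i).

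We claim that if the run lasts until time $2j$, where $j<h$, then all strands made of copies of $H_j$ are closed at that time. This holds for $j=0$. For $j\ge1$, consider such a strand that is open at time $2j-2$. Its two blocks are complete by induction. Their strands did not receive arbitrary marks, since otherwise our strand would have been closed as well. So each block has slack at most 2. By Lemma 9(ii) the sum of the two slacks decreases at rate at least 1, and one of them reaches 1 within two time units.

At time $2h-2$ the slack of $H_h$ is therefore at most 2. Every tree meets $C(H_h)$, so $\mathrm{ALG}\le2h$. □

**Randomized algorithms.** An oblivious adversary cannot adapt the capacities in a cut to the loads. Instead it guesses them, and the strands are made long enough to compensate for the small probability of a correct guess.

**Lemma 11.** *Suppose that $T\le\alpha$ and $L_j=2T^24^{N_{j-1}}$ for all $j$. Then every randomized algorithm on $H_h$ has ratio at most*

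$$\frac2T+\frac2{\alpha-1}\sum_{j=1}^hq_j.$$

*Proof.* Choose the marks uniformly and independently. For every block other than $H_h$, with a cut of size $N$, independently draw a uniform vector $z$ of $N$ non-negative integers with sum $N$. There are at most $4^N$ such vectors. If the block is unmarked, the edges of its cut get the capacities $\max\{1,z_eT/N\}$. The edges of $C(H_h)$ get capacity 1. This is a standard input, and $\mathrm{OPT}=T$ by Lemma 9.

Fix a deterministic algorithm and let $\sigma=2T/(\alpha-1)$. Call a block $H$ *weak* if $C(H)\subseteq C(H_h)$. For a weak block $H\ne H_h$, let $t(H)$ be the first time its slack is at most $\sigma$. Let $Y(H)$ be the total value, at that time, of the trees that miss $C(H)$.

A weak edge $H$ satisfies $t(H)\le1+Y(H)$. For a weak copy $H$ of $H_j$, let $t'$ be the largest value $t(H')$ among the marked blocks of its $q_j$ strands. If the run continues beyond $t'$, the slack of $H$ at time $t'$ is at most $q_j\sigma$. Hence $t(H)\le t'+q_j\sigma+Y(H)$ for $j<h$, and $\mathrm{ALG}\le t'+q_h\sigma$ for $j=h$. Altogether

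$$\mathrm{ALG}\le1+\sigma\sum_jq_j+\sum_{H\ne H_h\text{ weak}}Y(H).$$

It suffices to show that the last sum has expectation at most 1.

Fix a strand of a copy $H$ of $H_j$, and let $N=N_{j-1}$. Condition on the marks of all other strands, and assume that they make $H$ weak. Let $c^0$ be the input in which all $L_j$ blocks of the fixed strand get capacities as if they were unmarked. Let $c^i$ be obtained from $c^0$ by resetting the cut of the $i$-th block to unit capacities. The actual input is $c^i$ for a uniformly random $i$.

Let $Y_i$ be the value $Y$ of the $i$-th block in the run on $c^i$. Let $Z_i$ be the total value of the trees that miss its cut in the run on $c^0$, stopped at time $T$. By Lemma 9(ii), $\sum_iZ_i\le T$.

The run on $c^i$ does not depend on the vector $z$ of the $i$-th block. Fix all other vectors and suppose that $Y_i>0$. At the time that defines $Y_i$, which is at most $T$, the block has slack at least $\sigma$. The numbers $u_e=1+(\alpha-1)(1-\lambda_e)\ge1$ on its cut then sum to at least $2T$, and so

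$$\sum_e\lfloor u_eN/T\rfloor\ge N.$$

Some choice of $z$ therefore satisfies $\max\{1,z_eT/N\}\le u_e$ for all $e$ in the cut. For this choice, (1) and Observation 1 show that the runs on $c^0$ and $c^i$ coincide up to that time, so $Z_i\ge Y_i$. It follows that $\mathbb E[Y_i]\le4^N\mathbb E[Z_i]$, and

$$\frac1{L_j}\sum_i\mathbb E[Y_i]\le\frac{4^NT}{L_j}=\frac1{2T}.$$

The weak blocks always have $\sum_jT/N_{j-1}\le2T$ strands in total. Summing over strands finishes the proof. □

*Proof of Theorem 4(b).* We may assume that $\alpha$ exceeds a large constant, since otherwise the upper bound is trivial. Let $N$ be the largest power of two with $N\le\min\{\alpha/4,\frac18\log_2n\}$, and let $q=\lceil\sqrt{\alpha/N}\rceil$. Both are at least 2. We apply Lemma 11 with $q_1\cdots q_{h-1}=N$ and $q_h=q$, so that $\sqrt{\alpha N}\le T\le\alpha$. Since $\sum_jN_{j-1}\le2N$ and $16^N\le\sqrt n$, the number of vertices is at most $\alpha(2\alpha^2)^h\sqrt n$.

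If $N\le\alpha^{1/3}$, take $h=2$ and $q_1=N\le q$. There are at most $4\alpha^5\sqrt n\le n$ vertices.

If $N>\alpha^{1/3}$, take $q_1=\dots=q_{h-1}=2$. Then $h\le\log_2\alpha$. For large $\alpha$ we have $\alpha(2\alpha^2)^h\le16^{\alpha^{1/3}}\le\sqrt n$, so again there are at most $n$ vertices.

In both cases $\sum_jq_j\le2q+2\log_2\alpha$, and the ratio is $O(1/\sqrt{\alpha N}+\ln\alpha/\alpha)$. The claim follows from $N=\Theta(\min\{\alpha,\ln n\})$. □

## 6 Conclusions

On general LPs, the better of the deterministic algorithm and a random guess of one variable is optimal up to a constant factor. Spanning trees behave differently. In the range of Theorem 4(b), randomization gains more than a constant factor exactly when $\ln n=o(\alpha/\ln^2\alpha)$. It would be interesting to know whether there is a similar advantage for packing arborescences or $s$–$t$ paths.

The LPs of Section 2 have exponentially many constraints, and the networks of Section 3 are large and have no geometric structure. We have not determined the optimal ratio as a function of the number of batteries, or for sensors in the plane whose power thresholds are given by distances.
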